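# Optimal First-Order Complexity for a Class of Minimax Bilevel Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax problems in which the maximizing player is constrained to solve a convex lower-level program. Hu, Wang, Dai and Tong stated an $\mathcal O(\epsilon^{-3}\log\epsilon^{-1})$ bound for computing an $\epsilon$-KKT solution. Firstly, we give a counterexample to that statement and note that no polynomial bound is possible without more structure. We therefore assume convexity in the minimizing variable, which holds in all three of their applications. Secondly, we design a damped multi-step method that needs $\mathcal O(\epsilon^{-11/4})$ gradients and projections when the lower level is strongly convex or satisfies an error bound. Linear and quadratic lower-level programs cost one more logarithmic factor. For an arbitrary convex lower level, the method needs $\mathcal O(\epsilon^{-3})$ upper-level gradients. Finally, we prove that the exponents $11/4$ and $3$ are optimal for deterministic first-order methods on the strongly convex and convex classes, respectively.

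## 1. Introduction

We consider the minimax bilevel problem introduced in [1],

$$
\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y,\lambda\in\Lambda}\ f(x,y,\lambda):=\bar f(x,y)+\lambda^T(Ax+By-c)\quad\text{s.t.}\quad y\in\arg\min_{z\in\mathcal Y}g(z,\lambda).\tag{1.1}
$$

The three sets are convex and compact, $f$ and $g$ have Lipschitz gradients, and $g(\cdot,\lambda)$ is convex. We ask how many gradient evaluations are needed to find an $\epsilon$-KKT solution.

### 1.1 Background

In [1], problem (1.1) models market clearing between a distribution system and a microgrid, distributionally robust adversarial training, and robust traffic signal setting. The variable $x$ is a dispatch vector, a probability vector and a weight vector, respectively. In each model $f$ is affine in $x$, while the maximization problem is nonconcave.

### 1.2 Related works

**Bilevel optimization.** The penalty function and KKT notion used here come from Lu and Mei [2], who obtain $\mathcal O(\epsilon^{-4}\log\epsilon^{-1})$ for a convex lower level. Shen, Xiao and Chen [3] use a penalty parameter of order $\epsilon^{-1/2}$ under a lower-level error bound. These problems have no minimax upper level.

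**Minimax optimization.** For $L$-smooth nonconvex-concave problems, an $\epsilon$-stationary pair can be found with $\tilde{\mathcal O}(L^{3/2}\epsilon^{-5/2})$ gradients [4, 5]. Pan, Zheng and Li [6] removed the logarithms and proved a matching lower bound; see also [7]. For a penalty function with parameter $\rho$, these results give $\rho^{3/2}\epsilon^{-5/2}$. Nonconvex-nonconcave problems require exponentially many queries [8].

**Minimax bilevel optimization.** Ahmadi and Yazdandoost Hamedani [9] obtain $\mathcal O(\epsilon^{-4})$ for a strongly convex lower level. The bound stated in [1] is $\mathcal O(\epsilon^{-3}\log\epsilon^{-1})$, which we examine in Section 2. The closest result is due to Shen, He, Wang and Lin [10], whose KKT system contains ours when $f$ is convex in $x$. They prove $\tilde{\mathcal O}(\epsilon^{-4})$ in general, and $\tilde{\mathcal O}(\epsilon^{-7/2})$ and $\tilde{\mathcal O}(\epsilon^{-3})$ under additional strong convexity assumptions.

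### 1.3 Contributions

Firstly, we show that the complexity theorems of [1] fail as stated. Our positive results add the hypothesis that $f$ is convex in $x$ and smooth beyond the feasible set. They do not need the saddle-point, bounded-gap or uniform penalty lower-bound hypotheses of [1].

Secondly, we reduce the number of upper-level gradients from $\rho^{3/2}\epsilon^{-5/2}$ to $\rho^{1/2}\epsilon^{-5/2}$. This gives the following bounds.

| Lower level | Evaluations of $\nabla f$ | Evaluations of $\nabla g$ |
|---|---|---|
| (E) strongly convex, or error bound | $\mathcal O(\epsilon^{-11/4})$ | $\mathcal O(\epsilon^{-5/2}\log\epsilon^{-1})$ |
| (Q) linear or quadratic program | $\mathcal O(\epsilon^{-11/4})$ | $\mathcal O(\epsilon^{-11/4}\log\epsilon^{-1})$ |
| (C) convex | $\mathcal O(\epsilon^{-3})$ | $\mathcal O(\epsilon^{-4}\log\epsilon^{-1})$ |

In case (C) we improve the exponent of [10] for $\nabla f$, but not for $\nabla g$.

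Finally, we prove that deterministic first-order methods need $\Omega(\epsilon^{-11/4})$ evaluations of $\nabla f$ in case (E) and $\Omega(\epsilon^{-3})$ in case (C). Thus the total complexity in case (E) is $\Theta(\epsilon^{-11/4})$.

Several ingredients are known. The inner loop uses Nesterov's acceleration in the form of [11], applied to the concave side of a saddle problem as in [5, 12]. The damped update resembles a generalized conditional gradient step [13]. Separating the two gradient counts follows the idea of gradient sliding [14]. The lower bound uses zero-chains and a resisting oracle [15], with inserted chains as in [6, 16, 17].

### 1.4 Organization

Section 2 gives the assumptions and the solution concept. Section 3 analyzes the penalty model. Section 4 presents the method and the lower bound, with auxiliary proofs in Appendix A. Section 5 treats the applications, and Section 6 concludes.

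### 1.5 Notations

Norms are Euclidean. For a closed convex set $\mathcal C$, $\operatorname{proj}_{\mathcal C}$ is the projection and $\mathcal N_{\mathcal C}$ the normal cone. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $w=(y,\lambda)$, $\mathcal W=\mathcal Y\times\Lambda$, and

$$
\hat h(w,z)=g(y,\lambda)-g(z,\lambda),\qquad h(w)=\max_{z\in\mathcal Y}\hat h(w,z),\qquad P_\rho(x,w,z)=f(x,w)-\rho\hat h(w,z).
$$

Throughout, $0<\epsilon\le1/2$.

## 2. Problem properties and optimality conditions

**Assumption 2.1.** There are constants $D,G\ge1$ such that:

1. $\mathcal X$ and $\mathcal W$ are nonempty, convex and compact, with diameters at most $D$.
2. $f$ is $1$-smooth and convex in $x$ on $\mathcal X\times\mathbb R^{d_y+d_\lambda}$, and $\|\nabla f\|\le G$ on $\mathcal X\times\mathcal W$.
3. $g$ is $1$-smooth and convex in its first argument on $\mathcal W$, and $\|\nabla g\|\le G$ there.

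The unit smoothness constant is a normalization: divide $f$, $g$ and $\epsilon$ by a common constant.

We distinguish three cases.

- **(C)** Nothing more is assumed.
- **(E)** For some $\sigma>0$, $h(w)\le\frac1{2\sigma}\operatorname{dist}(0,\nabla_yg(w)+\mathcal N_{\mathcal Y}(y))^2$ on $\mathcal W$. This holds if $g(\cdot,\lambda)$ is $\sigma$-strongly convex.
- **(Q)** $\mathcal Y$ and $\Lambda$ are polytopes, and $g(z,\lambda)=\frac12\|Q_1z\|^2+\lambda^TQ_2z+q^Tz$. The choice $Q_1=0$ is allowed.

Constants in our upper bounds depend on $D$ and $G$. They also depend on $\sigma$ in case (E), and on $g$ and $\mathcal W$ in case (Q).

**Definition 2.2.** A point $(x,w)\in\mathcal X\times\mathcal W$ is an *$\epsilon$-KKT solution* if $h(w)\le\epsilon$ and, for some $z\in\mathcal Y$ and $\rho\ge0$, the following residuals are at most $\epsilon$:

$$
\begin{aligned}
r_x&=\operatorname{dist}(0,\nabla_xP_\rho+\mathcal N_{\mathcal X}(x)),\\
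r_w&=\operatorname{dist}(0,-\nabla_wP_\rho+\mathcal N_{\mathcal W}(w)),\\
r_z&=\operatorname{dist}(0,\nabla_zP_\rho+\mathcal N_{\mathcal Y}(z)).
\end{aligned}
$$

In [1], stationarity is measured by gradient mappings. By nonexpansiveness of projections, their norms are bounded by these residuals for every stepsize. Conversely, the theorems of [1] use stepsizes below the reciprocal smoothness constant of $P_\rho$. For such stepsizes, one projected step of length $\mathcal O(\epsilon)$ turns their notion into an $\mathcal O(\epsilon)$-KKT solution in our sense.

**Example 2.3.** The complexity theorems for PG-MAD and NA-PG-MAD in [1, Sections 4.1 and 4.2] are false as stated. Take $\mathcal X=\Lambda=\{0\}$, $\mathcal Y=[-1,1]$, $f=-y^2/2$ and $g=0$. Both methods take projected ascent steps on $-y^2/2-\frac\tau2(y-u^k)^2$, where $\tau>1$. They then set $u^{k+1}=u^k+\alpha_x\tau(u^k-y^{k+1})$.

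Start from $y^0=1$ and $u^0=2$. Whenever $u^k\ge2$, the inner derivative at $y=1$ is positive. By induction, every inner iterate equals $1$ and $u^k$ increases. The inner gap is always zero, and all the hypotheses of those theorems hold. Yet the gradient mapping in $y$ has norm $1$ at every iteration. Starting PG-MAD from $u^0=y^0=1$ does not help, since induction then gives $u^k\ge1$ and $y^k\ge1/2$. The proof in [1] bounds its potential from below by an inequality that requires $u^k\in\mathcal Y$.

**Remark 2.4.** A different algorithm cannot restore the full claim. By [8, Theorem 6.1], finding an $\epsilon$-stationary point of a $1$-Lipschitz, $1$-smooth minimax problem on $[0,1]^d\times[0,1]^d$ takes $2^{d^{\Omega(1)}}$ queries, for some $\epsilon$ inverse polynomial in $d$. This is the case $g=0$, $\Lambda=\{0\}$ of (1.1). Some additional structure, such as convexity in $x$, is therefore necessary.

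## 3. Model analysis

We first determine how large the penalty parameter must be.

**Lemma 3.1.** Let Assumption 2.1 hold. Set $\rho=2GD/\epsilon$ in case (C), and $\rho=C_0\epsilon^{-1/2}$ in cases (E) and (Q), where $C_0\ge1$ is a sufficiently large constant. If $r_w,r_z\le\epsilon$ and $\rho h(w)\le6GD$, then $h(w)\le\epsilon$.

*Proof.* We have $\operatorname{dist}(0,\nabla_w\hat h(w,z)+\mathcal N_{\mathcal W}(w))\le2G/\rho$. The $y$-component and convexity give $h(w)\le2GD/\rho$. In case (E) the same component gives $h(w)\le2G^2/(\sigma\rho^2)$. This settles (C) and (E).

In case (Q), $r_z\le\epsilon$ gives $h(w)-D\epsilon/\rho\le\hat h(w,z)\le h(w)$, so $|\hat h(w,z)|\le6GD/\rho$. The point $(w,z)$ lies in the relative interior of a face of $\mathcal W\times\mathcal Y$. Let $\hat h_0$ be the restriction of $\hat h$ to the affine hull of that face. Normal vectors are orthogonal to the face, so $\|\nabla\hat h_0(w,z)\|\le3G/\rho$.

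Since $\hat h_0$ is quadratic, either $\|\nabla\hat h_0\|$ is bounded away from zero, or $\hat h_0$ has a single critical value $a$ and $|\hat h_0-a|\le C\|\nabla\hat h_0\|^2$. There are finitely many faces. For large $C_0$, the two bounds above therefore exclude the first alternative and force $a=0$. Hence $h(w)\le9CG^2/\rho^2+D\epsilon/\rho\le\epsilon$. ∎

Fix this $\rho$. Let $\ell=1+1/\sigma$ in case (E) and $\ell=1$ otherwise. Let $\eta=\epsilon/(4\rho D)$ in case (C) and $\eta=0$ otherwise. With $S_t=t(t+1)/12$, set

$$
\theta=\frac1{\ell\rho},\quad T=\Big\lceil\sqrt{24\theta D/\epsilon}\Big\rceil,\quad \mu=\frac{\theta}{S_T},\quad\bar\epsilon=\frac\epsilon{20},\quad\delta=\frac{\bar\epsilon^2}{4\rho^2(2TD+\ell)}.\tag{3.1}
$$

Then $\theta\le1$, $\mu D\le\epsilon/2$ and $\rho\delta\le\bar\epsilon$.

Choose $v^0\in\mathcal X$ and $w^0\in\mathcal W$ with $\rho h(w^0)\le1$. For any $\lambda^0$, this takes $\mathcal O(\rho)$ projected gradient steps on $g(\cdot,\lambda^0)$. Define

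$$
\begin{aligned}
g_\eta(z,\lambda)&=g(z,\lambda)+\tfrac\eta2\|z-y^0\|^2,\qquad V(\lambda)=\min_{z\in\mathcal Y}g_\eta(z,\lambda),\qquad H(w)=g(w)-V(\lambda),\\
U(w,v)&=\max_{x\in\mathcal X}\big\{-f(x,w)+\tfrac\mu2\|x-v\|^2-\tfrac\mu2\|x-v^0\|^2\big\}.
\end{aligned}
$$

Our potential is $\vartheta(w,v)=U(w,v)+\rho H(w)$. The two quadratic terms in $U$ form an affine function of $x$, whose gradient has norm at most $\epsilon/2$ when $v\in\mathcal X$.

**Lemma 3.2.** For all $(w,v)\in\mathcal W\times\mathcal X$,
$$\vartheta(w^0,v^0)-\vartheta(w,v)+\rho h(w)\le4GD.$$

*Proof.* We have $h-\eta D^2/2\le H\le h$ and $\rho\eta D^2/2\le D$. Taking $x=v^0$ gives $\vartheta(w,v)\ge-f(v^0,w)+\rho h(w)-D$. Also $\vartheta(w^0,v^0)\le1-\min_xf(x,w^0)$. Finally, $f$ varies by at most $2GD$ on $\mathcal X\times\mathcal W$. ∎

## 4. A first-order numerical method

### 4.1 Damped multi-step ascent descent method

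The penalty term forces short steps $w^k+\theta p$. We evaluate the penalty at this short step, but evaluate $f$ at the long step $w^k+p$. Both terms then have weak convexity of order one in $p$, and $T=\mathcal O(1+(\rho\epsilon)^{-1/2})$ inner steps suffice.

We describe the inner loop abstractly. Let $\mathcal P$ and $\mathcal X$ be closed convex sets. Let $\varphi(p,x)$ be $1$-smooth on $\mathcal P\times\mathcal X$ and concave in $x$, and put $\mathcal L(p,x)=\varphi(p,x)+\psi(p)$. Call $p\in\mathcal P$ a *$\delta'$-step for $s$* if

$$
\psi(p')+\langle s,p'-p\rangle\ge\psi(p)+4\|p'-p\|^2-\delta'\qquad\forall p'\in\mathcal P.\tag{4.1}
$$

If $\psi$ is $8$-strongly convex, the minimizer of $\psi+\langle s,\cdot\rangle$ is a $0$-step. Starting from $p_0\in\mathcal P$ and $x_0=v_0\in\mathcal X$, perform for $t=1,\dots,T$:

$$
\begin{aligned}
\hat x_t&=\tfrac{t-1}{t+1}x_{t-1}+\tfrac2{t+1}v_{t-1},\\
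p_t&=\text{a $\delta'$-step for }\nabla_p\varphi(p_{t-1},\hat x_t),\\
v_t&=\operatorname{proj}_{\mathcal X}\big(v_{t-1}+\tfrac t6\nabla_x\varphi(p_t,\hat x_t)\big),\\
x_t&=\tfrac{t-1}{t+1}x_{t-1}+\tfrac2{t+1}v_t.
\end{aligned}\tag{4.2}
$$

Write $e_t^2=\|p_t-p_{t-1}\|^2+\|x_t-\hat x_t\|^2$.

**Lemma 4.1.** For any $T\ge1$ and all $(p,x)\in\mathcal P\times\mathcal X$,

$$
\begin{aligned}
&\sum_{t=1}^T\frac t6\mathcal L(p_t,x)-\frac16\|p_1-p_0\|^2+\frac12\|x-v_T\|^2-\frac12\|x-v_0\|^2\\
&\qquad\le S_T\Big[\mathcal L(p,x_T)-3\|p-p_T\|^2-\frac12e_T^2+T\delta'\Big].
\end{aligned}
$$

*Proof.* See Appendix A.1. ∎

The next proposition supplies the steps (4.1). For $w^k\in\mathcal W$, let $\mathcal P_k=\{p:w^k+\theta p\in\mathcal W\}$ and $\delta'=2\rho^2D\delta$.

**Proposition 4.2.** Let Assumption 2.1 hold. There is a convex function $m_k$ on $\mathcal W$ such that

$$
m_k(w^k)=H(w^k),\qquad H(w)\le m_k(w)+\ell\|w-w^k\|^2+\delta,\tag{4.3}
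$$

and such that the following holds for

$$
\psi_k(p)=\frac\rho\theta\big[m_k(w^k+\theta p)-H(w^k)\big]+4\|p\|^2.
$$

For any $s$, one can compute a $\delta'$-step $p\in\mathcal P_k$ and a point $z\in\mathcal Y$ which satisfy, with $w=(y,\lambda)=w^k+\theta p$,

$$
\begin{aligned}
\operatorname{dist}(0,s+\rho\nabla_w\hat h(w,z)+\mathcal N_{\mathcal W}(w))&\le10\|p\|+\rho\delta,\\
\operatorname{dist}(0,\rho\nabla_zg(z,\lambda)+\mathcal N_{\mathcal Y}(z))&\le\|p\|+\rho\delta+\epsilon/4.
\end{aligned}\tag{4.4}
$$

In case (E), each step costs one projection, after $\mathcal O(\log\epsilon^{-1})$ projected gradient steps performed once for each $k$. In cases (Q) and (C), each step costs $\mathcal O(\log\epsilon^{-1})$ and $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$ projections and evaluations of $\nabla g$, respectively.

*Proof.* See Appendix A.1. ∎

**Algorithm 1 (damped multi-step ascent descent).** For $k=0,1,\dots$:

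1. Set $\varphi_k(p,x)=-f(x,w^k+p)+\frac\mu2\|x-v^k\|^2-\frac\mu2\|x-v^0\|^2$.
2. Run (4.2) for $\varphi_k$, $\psi_k$ and $\mathcal P_k$ from $p_0=0$ and $v_0=v^k$, using Proposition 4.2. Let $\tilde z$ be the point returned with $p_T$.
3. Set $\tilde x=\operatorname{proj}_{\mathcal X}(x_T+\nabla_x\varphi_k(0,x_T))$ and $R_k^2=\|\tilde x-x_T\|^2+e_T^2+\|p_T\|^2$.
4. If $R_k\le\bar\epsilon$, return $\tilde x$, $\tilde w=w^k+\theta p_T$ and $\tilde z$.
5. Otherwise set $\bar p=S_T^{-1}\sum_{t=1}^T\frac t6p_t$, $w^{k+1}=w^k+\theta\bar p$ and $v^{k+1}=v_T$.

Since $\mathcal P_k$ is convex, $w^{k+1}\in\mathcal W$.

**Proposition 4.3.** Under Assumption 2.1, every iteration that reaches step 5 satisfies

$$
\vartheta(w^{k+1},v^{k+1})\le\vartheta(w^k,v^k)-\frac\theta2R_k^2+\frac\theta4\bar\epsilon^2.
$$

*Proof.* See Appendix A.1. ∎

**Theorem 4.4.** Let Assumption 2.1 hold. Algorithm 1 returns an $\epsilon$-KKT solution of (1.1) after at most $1+16GD/(\theta\bar\epsilon^2)$ outer iterations. It uses

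$$
\mathcal O\big(\rho\epsilon^{-2}+\rho^{1/2}\epsilon^{-5/2}\big)
$$

evaluations of $\nabla f$, and the bounds in the table of Section 1.3 hold. In each case, the number of projections is at most a constant times the sum of the two tabulated bounds.

*Proof.* By Proposition 4.3, each iteration that does not stop decreases $\vartheta$ by at least $\theta\bar\epsilon^2/4$. Lemma 3.2 gives the iteration bound. It also gives $\rho h(w^k)\le4GD$ for every $k$.

At termination, each of $\|\tilde x-x_T\|$, $e_T$ and $\|p_T\|$ is at most $\bar\epsilon$. By the definition of $\tilde x$,

$$
x_T-\tilde x-\nabla_xf(x_T,w^k)+\mu(v^0-v^k)\in\mathcal N_{\mathcal X}(\tilde x).
$$

Hence, at $(\tilde x,\tilde w,\tilde z)$,

$$
r_x\le2\|\tilde x-x_T\|+\theta\|p_T\|+\mu D\le3\bar\epsilon+\epsilon/2\le\epsilon.
$$

The last inner step uses $s=-\nabla_wf(\hat x_T,w^k+p_{T-1})$. By smoothness,

$$
\|s+\nabla_wf(\tilde x,\tilde w)\|\le e_T+\|\tilde x-x_T\|+(1-\theta)\|p_T\|\le3\bar\epsilon.
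$$

Thus (4.4) gives $r_w\le14\bar\epsilon\le\epsilon$ and $r_z\le2\bar\epsilon+\epsilon/4\le\epsilon$. Since $h$ is $2G$-Lipschitz and $\rho\theta\le1$, we have $\rho h(\tilde w)\le6GD$. Lemma 3.1 yields $h(\tilde w)\le\epsilon$.

There are $\mathcal O(\rho\epsilon^{-2})$ outer iterations. Each uses $2T+1=\mathcal O(1+(\rho\epsilon)^{-1/2})$ evaluations of $\nabla f$ and $T$ steps from Proposition 4.2. Substituting the values of $\rho$ from Lemma 3.1 gives all the counts. ∎

### 4.2 Matching lower bounds

A *deterministic first-order method* knows the feasible sets. It may query the value and gradient of $f$ or of $g$ at any point, and perform any computation between queries. We require only that its total number of queries have a finite bound that depends on $\epsilon$ and the problem constants, but not on the dimension.

The hard instance has $J$ blocks. Each block contains $M$ short chains, which we call strings, and discovering a string takes $2n$ queries to $f$. Additional clock variables activate the blocks one at a time. This keeps the multiplier $x$ bounded.

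**Strings.** Take integers $J\ge1$ and $1\le n\le J^{1/4}$. Set

$$
M=5\lceil J^2/n^2\rceil,\qquad\varrho=J/n^2,\qquad\sigma=n^4/J.
$$

Let $s\in\mathbb R^J$ be the clock. Let $u$ consist of strings $u^{ji}=(u^{ji}_0,\dots,u^{ji}_n)$, for $1\le j\le J$ and $1\le i\le M$. The matrix $E$ maps each string to the $n$ consecutive differences of

$$
(u_0/\sqrt n,\ u_1,\ \dots,\ u_{n-1},\ u_n/\sqrt n).
$$

Then $\|E\|\le2$. On each string, $E$ annihilates $\zeta=(1,n^{-1/2},\dots,n^{-1/2},1)$, and $\|\zeta\|\le\sqrt3$. Telescoping and the Cauchy–Schwarz inequality give, on each string,

$$
\|x\|\le2n\|E^Tx\|,\qquad|u_0-u_n|\le n\|Eu\|,\qquad|\langle\zeta,u\rangle|\le3(|u_n|+n\|Eu\|).\tag{4.5}
$$

**Nonlinear terms.** Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-5,5)$, and $|\chi'|\le1/2$. Put $\Pi(t)=\int_0^t\chi(r/5)\,dr$. Then $\Pi$ is nondecreasing, $\Pi(t)=t$ on $[-5,5]$, and $|\Pi|\le25$.

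Introduce the scaled coordinates

$$
\gamma_j=\sqrt J\,s_j,\qquad(\alpha_{ji},\beta_{ji})=\frac{J\sqrt M}{n}(u_0^{ji},u_n^{ji}).
$$

With the conventions $\chi(\beta_{j0})=\chi(\gamma_0)=0$ and $\chi(\gamma_{J+1})=1$, define

$$
\begin{aligned}
q_j&=\frac1M\sum_{i=1}^M\big[\beta_{ji}-\alpha_{ji}-\Pi(\beta_{ji})+\chi(\beta_{j,i-1})\sin\alpha_{ji}\big],\\
\omega_j&=\frac1M\sum_{i=1}^M\big(1-\chi(\beta_{ji})\big),\\
\mathcal E_j&=50+\Pi(q_j/6)-\tfrac1{30}\big(1-\chi(5\omega_j)\big)\Pi(\gamma_j)\in[0,100],\\
\Sigma&=\sum_{j=1}^J\big(1-\chi(\gamma_{j-1})\big)\chi(\gamma_j)\mathcal E_j,\qquad\phi(s,u)=\frac1J\Pi(\Sigma/20),\\
\xi(s)&=-\frac1J\sum_{j=1}^J\big[K\Pi(\gamma_j)^3+\big(1-\chi(\gamma_{j+1})\big)\Pi(\gamma_j)\big].
\end{aligned}
$$

Here $K$ is an absolute constant chosen below.

**Proposition 4.5.** There are an absolute constant $C$ and a constant $C_K$, depending only on $K$, such that everywhere

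$$
|\phi|\le\frac{25}J,\quad\|\nabla_s\phi\|\le\frac C{\sqrt J},\quad\|\nabla_u\phi\|\le\frac Cn,\quad\|\nabla^2\phi\|\le C\varrho,\quad|\xi|,\|\nabla\xi\|,\|\nabla^2\xi\|\le C_K.
$$

*Proof.* See Appendix A.2. ∎

**The instance.** The decision variables are $\bar x$, $\lambda=(\bar s,\bar u)$ and $y\in\mathbb R^3$. Each of $\bar x,\bar s,\bar u$ ranges over a ball of radius $R$ centered at the origin. For matrices $O_1,O_2,O_3$ with orthonormal columns, put $x=O_1^T\bar x$, $s=O_2^T\bar s$ and $u=O_3^T\bar u$. Define

$$
\begin{aligned}
f&=y_1+y_2+y_3-x^TEu,\\
g&=\tfrac12(y_1^2+y_2^2+\sigma y_3^2)+y_1\xi(s)+y_2\phi(s,u),\\
\mathcal Y&=[-C_K-2,C_K+2]\times[-27/\varrho,27/\varrho]\times[-1,1].
\end{aligned}\tag{4.6}
$$

This has the form (1.1), and $g(\cdot,\lambda)$ is $\sigma$-strongly convex. On $\mathcal Y$ we have $\|y_2\nabla^2\phi\|\le27C$. Hence the smoothness constants, gradient bounds and diameters are bounded in terms of $K$ and $R$ alone.

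**Proposition 4.6.** There are absolute constants $K,R,c_0>0$ such that, if $\epsilon J\le c_0$, every $\epsilon$-KKT solution of (4.6) satisfies $|s_J|>5/\sqrt J$.

*Proof.* See Appendix A.2. ∎

**Theorem 4.7.** There are absolute constants $D,G,\sigma_0,c_1>0$ with the following property for all sufficiently small $\epsilon$. Suppose that a deterministic first-order method finds an $\epsilon$-KKT solution of every instance satisfying Assumption 2.1 with a $\sigma_0$-strongly convex lower level. Then it queries $f$ at least $c_1\epsilon^{-11/4}$ times on some such instance. For the class of all instances satisfying Assumption 2.1, the bound is $c_1\epsilon^{-3}$. Both statements hold even when $\bar f$ is linear and $d_y=3$.

*Proof.* It suffices to use (4.6), since normalization changes $\epsilon$ and $\sigma$ by an absolute factor. Take $J=\lfloor c_0/\epsilon\rfloor$ and $M'=M/5$.

Assign a level to each coordinate of $(x,s,u)$. For $i\le M'$, put $l=2n((j-1)M'+i-1)$. Give $u_k^{ji}$ level $l+2k$ for $0\le k\le n$, and give $x_k^{ji}$ level $l+2k-1$ for $1\le k\le n$. Give level $2njM'$ to $s_j$ and to all coordinates of $u^{ji}$ and $x^{ji}$ with $i>M'$.

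Suppose that all coordinates of level greater than $m\ge0$ vanish. Since $E$ couples only neighboring coordinates, $\nabla f$ has no component of level greater than $m+1$. We claim that $\nabla\phi$ and $\nabla\xi$, and hence $\nabla g$, have no component of level greater than $m$. There are three kinds of coordinates to check.

- If $\beta_{ji}=0$, its partial derivative vanishes because $\Pi'(0)=1$ and $\chi'(0)=0$.
- Let $\alpha_{ji}$ have level greater than $m$. If $i\ge2$, then $\alpha_{ji}=\beta_{j,i-1}=0$, so $\partial_{\alpha_{ji}}q_j=0$. If $i=1$, then $j\ge2$ and $\gamma_{j-1}=0$, so the coefficient of $\mathcal E_j$ is zero.
- If $s_j$ has level greater than $m$, then $\gamma_j=0$, $\chi(\gamma_{j+1})=1$ and $\omega_j\le1/5$. Both partial derivatives in $\gamma_j$ vanish.

Now choose the columns of $O_1,O_2,O_3$ adaptively, so that after $m$ queries to $f$ exactly those of level at most $m$ are fixed. By the claim, a query to $g$ needs no new column. At a query to $f$, fix the columns of level $m+1$ orthogonal to the earlier columns and to all queries so far, including the current one. When the method stops, fix the remaining columns orthogonal also to its output. This is possible in sufficiently high dimension, and all answers agree with the final instance.

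If the method makes fewer than $2nJM'$ queries to $f$, its output has $s_J=0$. By Proposition 4.6, it is not an $\epsilon$-KKT solution. Finally, $2nJM'\ge2J^3/n$. The choice $n=\lfloor J^{1/4}\rfloor$ gives $\sigma\ge1/16$ and at least $2J^{11/4}$ queries. The choice $n=1$ gives at least $2J^3$ queries. ∎

**Remark 4.8.** The lower bound allows any multiplier $\rho$ in Definition 2.2, so it is not restricted to penalty methods. Since $5/\sqrt J$ is much larger than $\epsilon$, it also applies to the gradient-mapping criterion in the theorems of [1], by the conversion in Section 2.

## 5. Applications

**Market clearing.** In the model of [1, Section 5.1], $f$ is affine in $x$ and the microgrid solves a linear program. If prices are restricted to a polytope, case (Q) applies. An $\epsilon$-KKT solution then costs $\mathcal O(\epsilon^{-11/4}\log\epsilon^{-1})$ gradients and projections, even when the microgrid's response is not unique.

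**Adversarial training and signal setting.** The objectives in [1, Sections 5.2 and 5.3] are linear in the minimizing variable. When these models are posed in the form (1.1), with the smoothness and lower-level convexity of Assumption 2.1, they need $\mathcal O(\epsilon^{-3})$ upper-level gradients. If the attack loss or the traffic potential is strongly convex, the total cost is $\mathcal O(\epsilon^{-11/4})$.

## 6. Conclusions

For minimax bilevel problems that are convex in the minimizing variable, the deterministic first-order complexity is $\Theta(\epsilon^{-11/4})$ when the lower level is strongly convex or satisfies an error bound. For a general convex lower level, the upper-level complexity is $\Theta(\epsilon^{-3})$. We do not claim optimality in case (Q), and our lower bounds do not cover randomized methods.

## Appendix A. Proofs of the main results in Section 4

### A.1 Damped multi-step ascent descent method

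**Proof of Lemma 4.1.** Put $b_t=\mathcal L(p_t,x_t)-e_t^2$. The vector used to compute $p_t$ is within $e_t$ of $\nabla_p\varphi(p_t,x_t)$. Smoothness and (4.1) therefore give, for all $p\in\mathcal P$,

$$
\begin{aligned}
\mathcal L(p,x_t)&\ge\mathcal L(p_t,x_t)-e_t\|p-p_t\|+\tfrac72\|p-p_t\|^2-\delta'\\
&\ge b_t+\tfrac12e_t^2+3\|p-p_t\|^2-\delta'.
\end{aligned}\tag{A.1}
$$

Let $l_t$ be the linearization of $\mathcal L(p_t,\cdot)$ at $\hat x_t$. The projection defining $v_t$ gives

$$
\tfrac t6\big(l_t(x)-l_t(v_t)\big)\le\tfrac12\|x-v_{t-1}\|^2-\tfrac12\|x-v_t\|^2-\tfrac12\|v_t-v_{t-1}\|^2.
$$

Concavity and smoothness give $\mathcal L(p_t,\cdot)\le l_t$ and $l_t(x_t)\le\mathcal L(p_t,x_t)+\frac12\|x_t-\hat x_t\|^2$. Moreover,

$$
S_tx_t=S_{t-1}x_{t-1}+\tfrac t6v_t,\qquad\|v_t-v_{t-1}\|^2=\tfrac{(t+1)^2}4\|x_t-\hat x_t\|^2\ge3S_t\|x_t-\hat x_t\|^2.
$$

Combining these facts,

$$
\begin{aligned}
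&S_{t-1}\mathcal L(p_t,x_{t-1})+\tfrac t6\mathcal L(p_t,x)+\tfrac12\|x-v_t\|^2-\tfrac12\|x-v_{t-1}\|^2\\
&\qquad\le S_t\big[\mathcal L(p_t,x_t)-\|x_t-\hat x_t\|^2\big]=S_t\big[b_t+\|p_t-p_{t-1}\|^2\big].
\end{aligned}
$$

For $t\ge2$, (A.1) at index $t-1$ and $3S_{t-1}\ge S_t$ give

$$
S_{t-1}\mathcal L(p_t,x_{t-1})\ge S_{t-1}(b_{t-1}-\delta')+S_t\|p_t-p_{t-1}\|^2.
$$

Sum over $t$, using $S_0=0$ and $S_1=1/6$. The left side of the lemma is then at most $S_T(b_T+(T-1)\delta')$. Applying (A.1) with $t=T$ finishes the proof. ∎

**Proof of Proposition 4.2.** We use a standard fact. A projected gradient step $z\mapsto z^+$ with stepsize $1/L$ decreases an $L$-smooth function by at least $\frac L2\|z^+-z\|^2$. The normal-cone residual at $z^+$ is at most $2L\|z^+-z\|$. If the optimality gap is bounded by a constant times the squared residual, both therefore converge geometrically. Note also that $\log\delta^{-1}=\mathcal O(\log\epsilon^{-1})$.

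*Case (E).* In $\mathcal O(\log\epsilon^{-1})$ steps, find $z^k$ whose residual for $g(\cdot,\lambda^k)$ is at most $\delta$. Set

$$
m_k(w)=H(w^k)+\langle\nabla_w\hat h(w^k,z^k),w-w^k\rangle.
$$

Here $H(w)=h(w)=\hat h(w,z^k)+h(z^k,\lambda)$. The function $\hat h(\cdot,z^k)$ is $2$-smooth, so it is at most $m_k(w)+\|w-w^k\|^2$. Since $\delta\le1/\ell\le\sigma$,

$$
h(z^k,\lambda)\le\frac{(\delta+\|\lambda-\lambda^k\|)^2}{2\sigma}\le\delta+\frac{\|\lambda-\lambda^k\|^2}\sigma.
$$

This proves (4.3). One projection gives the exact minimizer $p$ of $\psi_k+\langle s,\cdot\rangle$, and

$$
0\in s+\rho\nabla_w\hat h(w^k,z^k)+8p+\mathcal N_{\mathcal W}(w).
$$

With $z=z^k$, (4.4) follows from smoothness and $\rho\theta\le1$.

*Cases (C) and (Q).* Now $\theta=1/\rho$. Set

$$
m_k(w)=g(w^k)+\langle\nabla g(w^k),w-w^k\rangle-V(\lambda)+\tfrac12\|\lambda-\lambda^k\|^2.
$$

This is a maximum over $z$ of convex functions, and smoothness of $g$ gives (4.3). Up to a constant,

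$$
\theta^2\big(\psi_k(p)+\langle s,p\rangle\big)=m_k(w)+\theta\langle s,w-w^k\rangle+4\|w-w^k\|^2.
$$

The right side separates in $y$ and $\lambda$. We minimize the $y$-part exactly by one projection. Up to a constant, the $\lambda$-part is $\max_{z\in\mathcal Y}\Psi(\lambda,z)$, where

$$
\Psi(\lambda,z)=\tfrac92\|\lambda-b\|^2-g_\eta(z,\lambda),\qquad b=\lambda^k-\tfrac19\big(\nabla_\lambda g(w^k)+\theta s_\lambda\big).
$$

Find $(\lambda,z)$ whose two normal-cone residuals for this saddle problem are at most $\delta$. Since $\Psi$ is $8$-strongly convex in $\lambda$ and concave in $z$, for all $\lambda'\in\Lambda$,

$$
\max_{z'}\Psi(\lambda',z')\ge\Psi(\lambda',z)\ge\max_{z'}\Psi(\lambda,z')+4\|\lambda'-\lambda\|^2-2D\delta.
$$

Adding the $y$-part and multiplying by $\rho^2$ gives (4.1).

Next multiply the stationarity conditions in $(y,\lambda)$ by $\rho$. The quadratic terms contribute at most $9\|p\|$, and replacing $\nabla g(w^k)$ by $\nabla g(w)$ contributes at most $\|p\|$. This proves the first bound in (4.4). The second follows from $\rho\eta D\le\epsilon/4$. It remains to bound the cost of finding $(\lambda,z)$.

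*Cost in case (C).* Apply (4.2) on $\Lambda\times\mathcal Y$ with $\varphi=-\frac89g_\eta$, $\psi=4\|\cdot-b\|^2$ and exact steps. This is allowed because $\eta\le1/8$. Let $(\lambda^*,z^*)$ be the saddle point, with value $\mathcal L^*$. Then

$$
\mathcal L(\lambda,z^*)\ge\mathcal L^*+\tfrac72\|\lambda-\lambda^*\|^2,\qquad\mathcal L(\lambda^*,z)\le\mathcal L^*-\tfrac49\eta\|z-z^*\|^2.
$$

After $t$ steps, Lemma 4.1 at $(\lambda^*,z^*)$ gives

$$
S_t\big(3\|p_t-\lambda^*\|^2+\tfrac49\eta\|x_t-z^*\|^2\big)\le\tfrac13\|p_0-\lambda^*\|^2+\tfrac12\|v_0-z^*\|^2.
$$

Restarting every $\mathcal O(\eta^{-1/2})=\mathcal O(\epsilon^{-1})$ steps thus halves the distance to the saddle point. A final projected descent-ascent step has residuals bounded by a constant times this distance. Hence $\mathcal O(\log\epsilon^{-1})$ restarts suffice.

*Cost in case (Q).* The minimizer of $\Psi(\cdot,z)$ is $\lambda(z)=\operatorname{proj}_\Lambda(b+Q_2z/9)$. The function $F(z)=-\Psi(\lambda(z),z)$ is convex and $2$-smooth, with gradient $\nabla_zg(z,\lambda(z))$. By the standard fact above, it suffices to prove an error bound for $F$ that is uniform in $b$.

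We adapt the usual argument based on Hoffman's theorem; see [19]. That theorem [18] bounds the distance to a nonempty polyhedron by the constraint violation times a constant depending only on the constraint matrix.

We have $-\frac92\|\lambda\|^2=\min_u\{\frac92\|u\|^2-9\lambda^Tu\}$. By the minimax theorem, $F(z)$ is, up to a constant, the minimum over $(u,t)$ of

$$
\tfrac12\|Q_1z\|^2+\tfrac92\|u\|^2+q^Tz+t\quad\text{s.t.}\quad t\ge\lambda_i^T(Q_2z+9b-9u)\ \text{ for all vertices }\lambda_i\text{ of }\Lambda.
$$

The minimum is attained at $u=\lambda(z)$. Write $\pi=(z,u,t)$ and the objective as $\frac12\|\mathcal K\pi\|^2+a^T\pi$. Let $\pi^*$ be a minimizer subject also to $z\in\mathcal Y$. Then $\|\mathcal K\pi^*\|$ is bounded independently of $b$.

For a feasible $\pi$ with gap $\Delta$, optimality of $\pi^*$ gives

$$
\|\mathcal K(\pi-\pi^*)\|\le\sqrt{2\Delta},\qquad a^T(\pi-\pi^*)\le\Delta+\|\mathcal K\pi^*\|\sqrt{2\Delta}.
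$$

All feasible points with $\mathcal K\pi=\mathcal K\pi^*$ and $a^T\pi\le a^T\pi^*$ are optimal, and the matrix of this system does not depend on $b$. Take $\Delta=F(z)-\min F$, which is at most $GD$. Hoffman's theorem gives $\operatorname{dist}(z,\arg\min F)\le C\sqrt\Delta$, uniformly in $b$. By convexity, $\Delta\le C^2\operatorname{dist}(0,\nabla F(z)+\mathcal N_{\mathcal Y}(z))^2$, as required. ∎

**Proof of Proposition 4.3.** Put $U_k=U(w^k,v^k)=\max_x\varphi_k(0,x)$ and $\mathcal L=\varphi_k+\psi_k$. Since $\psi_k(0)=0$, the ascent step defining $\tilde x$ gives

$$
\mathcal L(0,x_T)\le U_k-\tfrac12\|\tilde x-x_T\|^2.
$$

The function $\mathcal L(\cdot,x)-\|\cdot\|^2$ is convex, and $\frac16\|p_1\|^2\le\sum_t\frac t6\|p_t\|^2$. Lemma 4.1 with $p=0$ and Jensen's inequality give, for every $x\in\mathcal X$,

$$
\mathcal L(\bar p,x)-\|\bar p\|^2+\frac{\|x-v^{k+1}\|^2-\|x-v^k\|^2}{2S_T}\le U_k-\tfrac12R_k^2+T\delta'.\tag{A.2}
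$$

Smoothness of $\varphi_k$ and (4.3) give

$$
\begin{aligned}
\varphi_k(\theta\bar p,x)&\le(1-\theta)U_k+\theta\varphi_k(\bar p,x)+\tfrac\theta2\|\bar p\|^2,\\
\rho H(w^{k+1})&\le\rho H(w^k)+\theta\big(\psi_k(\bar p)-3\|\bar p\|^2\big)+\rho\delta.
\end{aligned}
$$

Add these two inequalities, and add $\frac\mu2(\|x-v^{k+1}\|^2-\|x-v^k\|^2)$ to both sides. The maximum over $x$ of the resulting left side is $\vartheta(w^{k+1},v^{k+1})$. Since $\mu=\theta/S_T$, (A.2) bounds the right side by

$$
\vartheta(w^k,v^k)-\tfrac\theta2R_k^2+\theta T\delta'+\rho\delta.
$$

By (3.1), $\theta T\delta'+\rho\delta=\theta\rho^2(2TD+\ell)\delta=\theta\bar\epsilon^2/4$. ∎

### A.2 Matching lower bounds

**Proof of Proposition 4.5.** The summands of $q_j$ and $\omega_j$ have bounded first and second derivatives, and each variable occurs in at most two of them. Thus $q_j$ and $\omega_j$ have bounded gradients and Hessians in the coordinates $(\alpha,\beta)/\sqrt M$.

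In the coordinates $(\gamma,\alpha/\sqrt M,\beta/\sqrt M)$, each summand of $\Sigma$ therefore has bounded Hessian. Each variable occurs in at most two summands, so $\|\nabla^2\Sigma\|\le C$. Since $\Sigma\ge0$ everywhere, $\|\nabla\Sigma\|^2\le2C\Sigma$. The derivatives of $\Pi$ at $\Sigma/20$ vanish when $\Sigma\ge500$. Hence $\Pi(\Sigma/20)$ has bounded gradient and Hessian in these coordinates.

Returning to $s$ and $u$ multiplies each derivative by $\sqrt J$ and $J/n$, respectively, and $\sqrt J\le J/n$. This gives the bounds on $\phi$. As a function of $\gamma$, $J\xi$ has value $\mathcal O(J)$, gradient $\mathcal O(\sqrt J)$ and Hessian $\mathcal O(1)$, with constants depending on $K$. This gives the bounds on $\xi$. ∎

**Proof of Proposition 4.6.** We choose $K$ large, then $R$ large, and then $c_0\le1/8$ small. Constants denoted by $C$ never depend on $R$, $J$ or $n$. Consider an $\epsilon$-KKT solution with associated $z$ and $\rho$.

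*Step 1: the penalty parameter is large.* Since $\sigma y_3^2/2\le h\le\epsilon$, we have $|y_3|\le\sqrt{2\epsilon/\sigma}\le1/2$. Stationarity in $y_3$ then gives $\rho\sigma y_3\ge1/2$. Hence

$$
\rho\ge(8\epsilon\sigma)^{-1/2}=\varrho/\sqrt{8\epsilon J}\ge\varrho.
$$

By stationarity, $y_2$ and $z_2$ are the projections onto their interval of $-\phi+(1+e)/\rho$ and $-\phi+e'/\rho$, where $|e|,|e'|\le\epsilon$. Both numbers already lie in that interval, because $|\phi|\le25/\varrho$. The same argument applies to $y_1$ and $z_1$, with $\xi$ in place of $\phi$. Therefore $\kappa_i:=\rho(y_i-z_i)\in[1/2,2]$ for $i=1,2$.

The remaining conditions read

$$
\begin{aligned}
\|O_1Eu-\nu_1\bar x\|&\le\epsilon,\\
\|O_2(\kappa_1\nabla\xi+\kappa_2\nabla_s\phi)+\nu_2\bar s\|&\le\epsilon,\\
\|O_3(E^Tx+\kappa_2\nabla_u\phi)+\nu_3\bar u\|&\le\epsilon.
\end{aligned}\tag{A.3}
$$

Here $\nu_i\ge0$, and $\nu_i=0$ unless the corresponding vector has norm $R$.

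*Step 2: $Eu$ is small.* The second line of (A.3) gives $\nu_2\le C/R$. The first gives $x^TEu\ge-\epsilon R$. Pairing the third with $\bar u$ then gives $\nu_3R^2\le2\epsilon R+CR/n$, so

$$
\nu_3\le C/(nR).\tag{A.4}
$$

Consequently $\|E^Tx\|\le C/n$. By (4.5), $\|x\|\le C\le R/2$ for large $R$.

If $\nu_1>0$, the component of $\bar x$ orthogonal to the range of $O_1$ has norm at least $\|x\|$. The first line of (A.3) then gives $\nu_1\|x\|\le\epsilon$. In all cases, $\|Eu\|\le2\epsilon$. By (4.5), every block satisfies

$$
\|\alpha_j-\beta_j\|\le2\epsilon J\sqrt M\le\sqrt M,\qquad\text{and hence}\qquad|q_j|\le27.\tag{A.5}
$$

*Step 3: at most one block is active.* If $|\gamma_j|\le5$, the second line of (A.3) gives

$$
J(\kappa_1\partial_{\gamma_j}\xi+\kappa_2\partial_{\gamma_j}\phi)\ge-5\nu_2-\epsilon\sqrt J\ge-10^{-4}.\tag{A.6}
$$

If $1\le|\gamma_j|\le5$, then $J\partial_{\gamma_j}\xi\le-3K+13$, while $|J\partial_{\gamma_j}\phi|$ is bounded independently of $K$. For large $K$, this contradicts (A.6). So each index $j$ is either *off*, meaning $|\gamma_j|<1$, or *on*, meaning $|\gamma_j|>5$.

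If $j$ is off, then $J\partial_{\gamma_j}\xi\le-(1-\chi(\gamma_{j+1}))$ and $\partial_{\gamma_j}\phi\le0$. By (A.6), the next index, if there is one, is also off.

Suppose for contradiction that $J$ is off, and let $j$ be the first off index. Then $\mathcal E_j$ has coefficient $1$ in $\Sigma$, and all other coefficients vanish. In particular, $\Sigma=\mathcal E_j\le100$ and $\Pi'(\Sigma/20)=1$. By (A.5), also $\Pi'(q_j/6)=1$.

*Step 4: the active block cannot be stationary.* Suppose that $\chi(\beta_{j,i-1})=0$ and $|\beta_{ji}|\le5$ for some $i$. Then

$$
(\partial_{\alpha_{ji}}+\partial_{\beta_{ji}})q_j\le\frac{-1+|\chi'(\beta_{ji})|}M\le-\frac1{2M},\qquad|\partial_{\beta_{ji}}\omega_j|\le\frac1{2M}.
$$

Since $|\Pi(\gamma_j)|\le1$,

$$
(\partial_{\alpha_{ji}}+\partial_{\beta_{ji}})\mathcal E_j\le-\frac1{12M}+\frac1{24M}=-\frac1{24M}.
$$

Using $M\le10J^2/n^2$, we obtain

$$
\langle\zeta,\nabla_{u^{ji}}\phi\rangle\le-\frac1{480n\sqrt M}\le-\frac1{1600J}.
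$$

Moreover, $|u_n^{ji}|\le5n/J$, so (4.5) gives $|\langle\zeta,u^{ji}\rangle|\le21n/J$. Pair the third line of (A.3) with $O_3\zeta$, where $\zeta$ is placed on this string. Since $E\zeta=0$, (A.4) yields

$$
-\sqrt3\,\epsilon\le-\frac1{3200J}+\frac C{RJ}.
$$

This is false for large $R$ and small $c_0$.

By induction from $\chi(\beta_{j0})=0$, we conclude that $|\beta_{ji}|>5$ for all $i$. Thus $\omega_j=1$ and $J\partial_{\gamma_j}\phi=-1/600$. Since $\partial_{\gamma_j}\xi\le0$ and $\kappa_2\ge1/2$, this contradicts (A.6). Hence $J$ is on, that is, $|s_J|>5/\sqrt J$. ∎

## References

[1] Y. Hu, J. Wang, Y.-H. Dai and X. Tong, *Optimality conditions and numerical algorithms for a class of minimax bilevel optimization problems*, arXiv:2604.23487, 2026.

[2] Z. Lu and S. Mei, *First-order penalty methods for bilevel optimization*, SIAM J. Optim., 34 (2024).

[3] H. Shen, Q. Xiao and T. Chen, *On penalty-based bilevel gradient descent method*, arXiv:2302.05185, 2023.

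[4] T. Lin, C. Jin and M. I. Jordan, *Near-optimal algorithms for minimax optimization*, COLT, 2020.

[5] D. M. Ostrovskii, A. Lowy and M. Razaviyayn, *Efficient search of first-order Nash equilibria in nonconvex-concave smooth min-max problems*, SIAM J. Optim., 31 (2021).

[6] S. Pan, T. Zheng and J. Li, *Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization*, arXiv:2609.14235, 2026.

[7] M. Zhang, Z. Xu and A. M.-C. So, *A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization*, arXiv:2609.17973, 2026.

[8] M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender, *Min-max optimization requires exponentially many queries*, arXiv:2605.13806, 2026.

[9] M. M. Ahmadi and E. Yazdandoost Hamedani, *Single-loop projection-free and projected gradient-based algorithms for nonconvex-concave saddle point problems with bilevel structure*, arXiv:2404.13021, 2024.

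[10] Y. Shen, Y. He, W. Wang and Q. Lin, *Penalty-based first-order methods for bilevel optimization with minimax and constrained lower-level problems*, arXiv:2605.08006, 2026.

[11] P. Tseng, *On accelerated proximal gradient methods for convex-concave optimization*, manuscript, 2008.

[12] K. K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh, *Efficient algorithms for smooth minimax optimization*, NeurIPS, 2019.

[13] H. Mine and M. Fukushima, *A minimization method for the sum of a convex function and a continuously differentiable function*, J. Optim. Theory Appl., 33 (1981).

[14] G. Lan, *Gradient sliding for composite optimization*, Math. Program., 159 (2016).

[15] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020).

[16] H. Li, Y. Tian, J. Zhang and A. Jadbabaie, *Complexity lower bounds for nonconvex-strongly-concave min-max optimization*, NeurIPS, 2021.

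[17] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program., 185 (2021).

[18] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952).

[19] I. Necoara, Y. Nesterov and F. Glineur, *Linear convergence of first order methods for non-strongly convex optimization*, Math. Program., 175 (2019).
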